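\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage,hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Propn}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\ts}{\textstyle}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\im}{{\sf i}\mkern1mu}
\newcommand{\E}{\bb E}
\newcommand{\Pb}{\bb P}
\newcommand{\pl}{{\sf p}}
\newcommand{\myp}[1]{\medskip\noindent\textbf{#1} }

\title{Optimal Angle Estimation for 1-bit Radar\\ using a Shared and Unknown Dither}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a 1-bit \textit{Frequency Modulated Continuous Wave} (FMCW) radar whose $P\geq3$ antennas are all fed the same random dither, which the decoder never sees. For random multi-target scenes probed at $M$ frequencies, we determine the optimal angular error up to a constant that does not depend on the number of targets. Without noise, it scales as $P^{-2}(M\ln M)^{-1/2}$. If each antenna instead has its own independent unknown dither, no decoder beats $P^{-3/2}M^{-1/2}$. With noise, we obtain the optimal error at every noise level up to the dither amplitude. As soon as the noise exceeds a fraction $1/P$ of the signal amplitude, revealing the dither would gain at most a constant factor. The rate is attained in polynomial time by projected back projection followed by reweighted least squares.
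\end{abstract}

\section{Introduction}
Adding a uniform dither before a coarse quantizer makes the quantizer unbiased. In quantized compressed sensing, this allows a method as simple as the \textit{projected back projection} (PBP) to reach an error of order $M^{-1/2}$, up to log factors, from $M$ observations \cite{XJ}. Feuillen, Xu, Vandendorpe and Jacques \cite{FXVJ} used this to estimate the ranges and angles of several targets with a 1-bit FMCW radar having two antennas.

Their scheme has two features whose combination seems not to have been examined. The \emph{same} dither is added on both antennas, and the decoder never uses its values. The second feature matters in hardware since, as noted in \cite{QoQ}, the dither can then come from a noise diode. The first plays no role in their analysis. It even looks harmful, since correlated quantization errors should average out more slowly. We therefore ask how accurately an array can measure angles when one unknown dither is shared by all its antennas.

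In units where the received signal has amplitude of order one, we show that the optimal error on the sine of the angle of a target with amplitude $a_k$ is of order
\begin{equation}
\label{eq:rate}
\cl R_k:=\frac{1}{a_kP^2}\sqrt{\frac{\delta}{M\ell}},\qquad \ell:=\ln\Big(1+\min\Big\{M,\frac1{P\sigma}\Big\}\Big).
\end{equation}
Here $P\geq 3$ is the number of antennas, $\delta$ is the width of the dither and $\sigma$ is the noise level. This has two consequences. First, sharing helps. With independent unknown dithers, every decoder has an error of order at least $\delta/(a_k\sqrt{MP^3})$, which in the noiseless case is larger by the factor $\sqrt{\delta P\ln M}$. Second, for $\sigma\geq1/P$ the rate \eqref{eq:rate} is of order $\sqrt{\delta\sigma/(MP^3)}/a_k$, and this is optimal even among decoders that know the dither.

To our knowledge, neither effect appears in earlier work. The optimal decoder of \cite{CY} for dithered sub-Gaussian measurements uses the dither values. The direction-of-arrival guarantees of \cite{DLM} draw an independent dither for each antenna. Several of our ingredients are known. Two comparisons with a common uniform threshold estimate a difference with a variance proportional to its size; this is used in distributed mean estimation, where the decoder knows the threshold \cite{MST,Miao}. Correlated rounding also reduces the variance of an average \cite{SSRY}. Our decoder adapts generalized least squares for order statistics \cite{Lloyd} and the removal of a nuisance by differencing sorted neighbors \cite{Yatchew}. The rate $(M\ln M)^{-1/2}$ is classical for densities that vanish linearly \cite{Woodroofe}. The main work here is to show that a uniform array carries an amount of information of order $P^2\ell$ per frequency, although its random samples are only pairwise independent.

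Sec.~\ref{sec:model} and Sec.~\ref{sec:quant} describe the radar and its quantization. The decoder and its guarantee are given in Sec.~\ref{sec:loc}, and the lower bounds in Sec.~\ref{sec:lower}. Two proofs are deferred to the Appendix.

\myp{Notations:} We write $\im=\sqrt{-1}$, $[N]=\{1,\dots,N\}$ and $\bb T=\bb R/2\pi\bb Z$. Angular errors are distances in $\bb T$. The all-ones vector is $\bs 1$ and $\|\cdot\|$ is the $\ell_2$-norm. The constants $C,c>0$ may change from line to line and depend only on the parameter $\eta$ of Sec.~\ref{sec:model}. The symbol $\pl$ stands for a factor $C(\Lambda\ln NP)^{C'}$ with $C'$ absolute, which may also change from line to line. The squared Hellinger distance is ${\sf H}^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

\section{Radar System Model}
\label{sec:model}

\myp{Reception model:} We use the far-field narrowband model of \cite{FXVJ}, with $P\geq3$ antennas $p=0,\dots,P-1$ spaced by half a wavelength. Target $k\in[K]$ has range bin $n_k\in[N]$, complex amplitude $x_k=a_ke^{\im\phi_k}$ and angle $\theta_k$. We estimate the angle through $\Delta_k:=\pi\sin\theta_k\in\bb T$. The radar probes the frequencies $f_0+Bt_m$, $m\in[M]$, where the $t_m$ are known and i.i.d.\ uniform on $[0,1]$. Antenna $p$ then receives
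\begin{equation*}
\ts\Gamma_{mp}=\sum_kx_k\,e^{\im(p\Delta_k-2\pi n_kt_m)}.
\end{equation*}
Equivalently, $\bs\Gamma=\bs\Phi\bs X$, where $\Phi_{mn}=e^{-2\pi\im nt_m}$ and $\bs X$ has the $K$ nonzero rows $X_{n_kp}=x_ke^{\im p\Delta_k}$.

\myp{Scene model:} The ranges $\bs n$ are drawn uniformly without replacement from $[N]$. The vectors $\bs\phi$ and $\bs\Delta$ are uniform on $\bb T^K$, and all draws are independent. The moduli $\bs a$ are deterministic and unknown. Together with the dither width $\delta$ and the noise level $\sigma$, they satisfy
\begin{equation}
\label{eq:ass}
1\leq\|\bs a\|\leq2,\qquad \Lambda^{-2}\leq a_k^2\leq(1-\eta)\|\bs a\|^2,\qquad 4\|\bs a\|_1\leq\delta\leq\Lambda,\qquad0\leq\sigma\leq\delta.
\end{equation}
The first condition fixes the units. The number $\Lambda$ bounds the dynamic range, and $K\leq\Lambda^2$. The parameter $\eta\in(0,\frac12)$ prevents one target from carrying all the energy, so $K\geq2$. It will also serve as the failure probability.

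\section{Quantizing with a Shared Dither}
\label{sec:quant}

Let $\cl Q(\lambda)=\delta\lfloor\lambda/\delta\rfloor+\delta/2$ act separately on real and imaginary parts. The decoder receives
\begin{equation}
\label{eq:obs}
Z_{mp}=\cl Q(\Gamma_{mp}+\xi_m+\sigma\nu_{mp}).
\end{equation}
The real and imaginary parts of the $\xi_m$ are i.i.d.\ uniform on $[-\frac\delta2,\frac\delta2]$ and are \emph{not} given to the decoder. Those of the $\nu_{mp}$ are i.i.d.\ copies of a centered variable $\nu$ with $\E e^{\nu^2}\leq2$, so that $\E\nu^2\leq1$. Each real output is the single bit $\pm\delta/2$ whenever $\sigma|\nu|<\delta/4$. This always holds for $\sigma=0$ and for small bounded noise. For unbounded noise we keep the further levels of $\cl Q$.

The following lemma explains the effect of sharing. For $\bs u\in\bb R^P$ and $\bs v\perp\bs1$, let
\begin{equation*}
\ts V_{\bs u}(\bs v):=\int_{\bb R}\big(\sum_{p:\,u_p>s}v_p\big)^2ds=-\frac12\sum_{p,q}v_pv_q|u_p-u_q|.
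\end{equation*}

\begin{Lem}
\label{lem:var}
Let $\bs u\in[-\frac\delta4,\frac\delta4]^P$ and $z_p=\cl Q(u_p+\xi+\sigma\nu_p)$, with real dither and noise as above. Then $\E\bs z=\bs u$, and $\E\scp{\bs v}{\bs z}^2\leq\delta\,(V_{\bs u}(\bs v)+2\sigma\|\bs v\|^2)$ for all $\bs v\perp\bs1$.
\end{Lem}
\begin{proof}
For all $y,y'$ we have $\E\cl Q(y+\xi)=y$. Moreover, $\cl Q(y+\xi)-\cl Q(y'+\xi)$ takes at most two values, $\delta$ apart, so its second moment is at most $(y-y')^2+\delta|y-y'|$. Taking two independent copies of the noise gives $\E\,{\rm Var}(z_p|\xi)\leq\sigma^2+\delta\sigma\leq2\delta\sigma$.

Given $\xi$, the $z_p$ are independent and $\E[\scp{\bs v}{\bs z}|\xi]=\E_\nu G(\xi+\sigma\nu)$, where $G(s)=\sum_pv_p\cl Q(u_p+s)$. Since $\bs v\perp\bs 1$, the function $G$ is $\delta$-periodic and equals $\delta\sum_{p:\,u_p\geq-s}v_p$ for $|s|\leq\delta/2$. Its mean square is thus $\delta V_{\bs u}(\bs v)$, and Jensen's inequality concludes.
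\end{proof}

The bits of two antennas with close values therefore have a difference of small variance. Among $P$ antennas, neighboring values are typically $1/P$ apart, and our decoder exploits these neighbors.

\section{2D Target Localization with an Unknown Dither}
\label{sec:loc}

For $\bs\psi\in\bb T^K$ and $\bs h=(\bs\alpha,\bs\beta,\bs\omega)\in\bb R^{3K}$, define
\begin{equation*}
\ts U_p=\sum_ka_ke^{\im(\psi_k+p\Delta_k)},\qquad Y_p=\sum_k\big(\alpha_k+\im\beta_k+\im\omega_k\frac pP\big)e^{\im(\psi_k+p\Delta_k)}.
\end{equation*}
Set $\bs u(\bs\psi)=\Re\bs U$ and $\bs A(\bs\psi)\bs h=\Re\bs Y$. The $m$-th row of $\Re\bs\Gamma$ is $\bs u(\bs\psi^m)$ with $\bs\psi^m=\bs\phi-2\pi t_m\bs n$, and the matrix $\bs A$ linearizes it in the moduli, phases and angles. The direction $\bs e=(\bs a,\bs0,\bs0)$ rescales the scene, as $\bs A\bs e=\bs u$. We write $\bs h^\perp$ for the component of $\bs h$ orthogonal to $\bs e$.

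\myp{One reweighting step:} Suppose that the ranges are known. A \emph{pilot} is a pair $(\hat{\bs x},\hat{\bs\Delta})$ with $\|\hat{\bs x}\|=1$. Its \emph{error} is $\max_k\big(|x_k-\|\bs a\|\hat x_k|+P|\Delta_k-\hat\Delta_k|\big)$. A step takes a pilot, two parameters $\gamma,\epsilon>0$ and a batch of $M'$ unused frequencies.

For each $m$ in the batch, let $\hat{\bs u}$ and $\hat{\bs A}_m$ be $\bs u(\bs\psi^m)$ and $\bs A(\bs\psi^m)$ computed from the pilot. With $w_p=|\{q:|\hat u_q-\hat u_p|\leq4K\epsilon\}|$, define the quadratic forms
\begin{equation*}
\ts\hat\Sigma_m(\bs v)=V_{\hat{\bs u}}(\bs v)+\sum_p(\gamma+2K\epsilon w_p)v_p^2,\qquad\hat{\cl E}_m(\bs y)=\max_{\bs v\perp\bs1}\big(2\scp{\bs v}{\bs y}-\hat\Sigma_m(\bs v)\big).
\end{equation*}
The matrix $\bs W_m$ of $\hat{\cl E}_m$ is the inverse of $\hat\Sigma_m$ on $\bs1^\perp$, and $\bs W_m\bs 1=\bs 0$. With $\bs z_m$ the $m$-th row of $\Re\bs Z$, we solve the least squares problem
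\begin{equation}
\label{eq:gls}
\ts(\tilde{\bs\alpha},\tilde{\bs\beta},\tilde{\bs\omega})=\tilde{\bs h}=\arg\min_{\bs h}\sum_m\hat{\cl E}_m(\bs z_m-\hat{\bs A}_m\bs h).
\end{equation}
Let $\tilde x_k=(\tilde\alpha_k+\im\tilde\beta_k)e^{\im\hat\phi_k}$, where $\hat\phi_k$ is the phase of $\hat x_k$. The new pilot has amplitudes $\tilde{\bs x}/\|\tilde{\bs x}\|$ and angles $\hat\Delta_k+\tilde\omega_k/(P|\tilde x_k|)$.

\myp{The decoder:} We first run PBP on $M'=\lfloor M/3\rfloor$ frequencies, keeping the $K$ rows of $\frac1{M'}\bs\Phi^*\bs Z$ with largest norm. This gives the ranges. The first pilot takes its amplitudes from column $0$, normalized. Its angles come from successively unwrapping the phases of columns $1,2,4,\dots$ relative to column $0$. Next, let
\begin{equation*}
j_*=\lceil\log_2(\delta P^2)\rceil,\qquad\gamma_j=\max\{2^{-j}\delta P,\ \sigma+1/P\},\qquad\epsilon_j=M^{-2/5}\sqrt{\gamma_j/P}.
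\end{equation*}
For $j=0,\dots,j_*-1$, we run a step with $(\gamma,\epsilon)=(\gamma_j,\epsilon_j)$ on $\lfloor M/(3j_*)\rfloor$ frequencies. A last step uses $(\gamma,\epsilon)=(\sigma+M^{-1/8}/P,\ \epsilon_{j_*})$ on $\lfloor M/3\rfloor$ frequencies. The decoder needs $K$, $\delta$ and $\sigma$, and its number of arithmetic operations is polynomial in $M,N,P$.

\begin{Thm}
\label{thm:upper}
There are an absolute constant $C_0$ and a constant $C=C(\eta)$ with the following property. Assume \eqref{eq:ass}, $P\geq3$ and
\begin{equation}
\label{eq:M}
C(\Lambda\ln NP)^{C_0}\leq M\leq N^2.
\end{equation}
Then, for each $k\in[K]$, with probability at least $1-\eta$ the decoder finds all the ranges and $|\hat\Delta_k-\Delta_k|\leq C\,\cl R_k$.
\end{Thm}

We may take $k=1$. By \eqref{eq:M}, we may also assume that each factor $\pl$ below is at most $M^{1/100}$.

The proof rests on a property of the angles. Given $\bs u=\bs u(\bs\psi)$, call antenna $p$ \emph{$L$-clear} if $|\{q:|u_q-u_p|\leq r\}|\leq L(1+Pr)$ for all $r\geq0$. Let
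\begin{equation*}
\cl E_\gamma(\bs\psi;\bs y)=\max_{\bs v}\big(2\scp{\bs v}{\bs y}-V_{\bs u}(\bs v)-\gamma\|\bs v\|^2\big),\qquad\cl F_\gamma(\bs h)=\E_{\bs\psi}\,\cl E_\gamma(\bs\psi;\bs A(\bs\psi)\bs h),
\end{equation*}
where $\bs v\perp\bs1$ is supported on the $L$-clear antennas and $\bs\psi$ is uniform. Put $I(\gamma)=P^2\ln(1+\frac1{P\gamma})$. We call $\bs\Delta$ \emph{informative} if, for some $L\leq\pl$, all $0<\gamma\leq\delta P$ and all $\bs h$,
\begin{equation}
\label{eq:info}
\cl F_\gamma(\bs h)\geq c\,I(\gamma)\,\omega_1^2+\pl^{-1}\big(I(\gamma)\|\bs h^\perp\|^2+\|\bs h\|^2\big).
\end{equation}

\begin{Propn}
\label{prop:decoder}
Given an informative $\bs\Delta$, the conclusion of Thm.~\ref{thm:upper} holds with probability at least $1-3\eta/4$.
\end{Propn}
\begin{proof}
Each entry of $\frac1{M'}\bs\Phi^*\bs Z$ averages i.i.d.\ variables with mean $X_{np}$ and sub-Gaussian norm $O(\delta)$. With probability $1-\eta/4$, all entries are thus within $\pl/\sqrt M$ of their means. Then PBP finds the ranges, and the first pilot has error at most $\pl/\sqrt M\leq\epsilon_0$.

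Now consider a step whose pilot has error at most $\epsilon$. Since $\gamma\geq M^{-1/8}\gamma_j$ and $\gamma_j\geq1/P$, every step satisfies
\begin{equation}
\label{eq:tune}
\max\{\sigma,M^{-1/8}/P\}\leq\gamma\leq\delta P,\qquad\epsilon\leq M^{-1/3},\qquad\epsilon\leq M^{-1/4}\gamma,\qquad P\epsilon^2\leq M^{-2/3}\gamma.
\end{equation}

\emph{(a) The weights.} Fix $m$ and let $\bs y=\|\bs a\|\hat{\bs u}$, so that $|y_p-u_p|\leq2K\epsilon$. The interval $\cl I_p$ between $u_p$ and $y_p$ meets at most $w_p$ of the intervals $\cl I_q$. By Cauchy--Schwarz,
\begin{equation*}
\ts\big(V_{\bs u}(\bs v)^{1/2}-V_{\bs y}(\bs v)^{1/2}\big)^2\leq\int\big(\sum_p|v_p|1_{\cl I_p}(s)\big)^2ds\leq2K\epsilon\sum_pw_pv_p^2.
\end{equation*}
As $V_{\bs y}=\|\bs a\|V_{\hat{\bs u}}$, Lemma~\ref{lem:var} gives
\begin{equation}
\label{eq:cov}
{\rm Var}\,\scp{\bs v}{\bs z_m}\leq4\delta\,\hat\Sigma_m(\bs v)\qquad\text{for all }\bs v\perp\bs1.
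\end{equation}
If $p$ is $L$-clear, then $2K\epsilon w_p\leq2K\epsilon L(1+12KP\epsilon)\leq\gamma$ by \eqref{eq:tune}. Hence $\hat\Sigma_m(\bs v)\leq4(V_{\bs u}(\bs v)+\gamma\|\bs v\|^2)$ when $\bs v$ is supported on such antennas. It follows that $\hat{\cl E}_m\geq\frac14\cl E_\gamma(\bs\psi^m;\cdot)$. Both $\hat{\cl E}_m$ and $\cl E_\gamma$ are at most $\|\cdot\|^2/\gamma$.

\emph{(b) The design.} We have $\scp{\bs v}{\bs u}=\int\sum_{p:\,u_p>s}v_p\,ds\leq\sqrt{\delta V_{\bs u}(\bs v)}$, so $\cl E_\gamma(\bs\psi;\bs u)\leq\delta$. Also, $P/\gamma\leq(1+\frac1{P\gamma})I(\gamma)$. By \eqref{eq:info} and \eqref{eq:tune}, for every $\bs\psi$,
\begin{equation}
\label{eq:point}
\cl E_\gamma(\bs\psi;\bs A\bs h)\leq\pl\,\big(P\|\bs h^\perp\|^2/\gamma+\|\bs h\|^2\big)\leq\pl M^{1/8}\cl F_\gamma(\bs h).
\end{equation}
For a real $g\in L^2(\bb T^K)$ and $m\neq m'$, averaging the Fourier series over $\bs\phi,t_m,t_{m'}$ gives
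\begin{equation*}
\ts{\rm Cov}\big(g(\bs\psi^m),g(\bs\psi^{m'})\big)=\sum_{\bs l\in\bb Z^K\setminus\{\bs0\}}|\hat g(\bs l)|^2\,\Pb(\scp{\bs l}{\bs n}=0)\leq\|g\|_{L^2}^2/(N-K+1).
\end{equation*}
Apply this to the entries of the form $\bs h\mapsto\cl E_\gamma(\bs\psi;\bs A\bs h)$ in an $\cl F_\gamma$-orthonormal basis. By \eqref{eq:point} and $N\geq\sqrt M$, their batch averages have variance at most $\pl M^{-1/4}$. By Chebyshev's inequality, the batch average of this form is at least $\frac12\cl F_\gamma$, except with probability $\pl M^{-1/4}$.

Since $\|(\hat{\bs A}_m-\bs A(\bs\psi^m))\bs h\|^2\leq\pl P\epsilon^2\|\bs h\|^2$, the matrix $\hat{\bs F}=\frac1{M'}\sum_m\hat{\bs A}_m^\top\bs W_m\hat{\bs A}_m$ then satisfies
\begin{equation}
\label{eq:design}
\ts\scp{\bs h}{\hat{\bs F}\bs h}\geq\frac1{16}\cl F_\gamma(\bs h)-\pl M^{-2/3}\|\bs h\|^2\geq\frac1{32}\cl F_\gamma(\bs h).
\end{equation}

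\emph{(c) The least squares error.} Define $\bs h_0$ by $\alpha_k+\im\beta_k=x_ke^{-\im\hat\phi_k}$ and $\omega_k=a_kP(\Delta_k-\hat\Delta_k)$. We have $|x_ke^{-\im\hat\phi_k}-a_k|\leq2\epsilon$, so $\|\bs h_0-\bs e\|\leq\pl\epsilon$. Taylor's formula gives $\bs u(\bs\psi^m)=\hat{\bs A}_m\bs h_0+\bs r_m$ with $\|\bs r_m\|_\infty\leq3K\epsilon^2$. Thus $\hat{\cl E}_m(\bs r_m)\leq9K^2M^{-4/3}\leq\delta/M'$.

Condition on the scene, the $t_m$ and the earlier batches. The error $\bs f=\tilde{\bs h}-\bs h_0$ of \eqref{eq:gls} satisfies, for any $\bs b\in\bb R^{3K}$,
\begin{equation*}
\ts\scp{\bs b}{\bs f}=\frac1{M'}\sum_m\scp{\bs v_m}{\bs z_m-\bs u(\bs\psi^m)+\bs r_m},\qquad\bs v_m=\bs W_m\hat{\bs A}_m\hat{\bs F}^{-1}\bs b\perp\bs1.
\end{equation*}
Here $\frac1{M'}\sum_m\hat\Sigma_m(\bs v_m)=\scp{\bs b}{\hat{\bs F}^{-1}\bs b}$. Bounding the variance by \eqref{eq:cov} and the bias by Cauchy--Schwarz, we get $\E\scp{\bs b}{\bs f}^2\leq5\delta\scp{\bs b}{\hat{\bs F}^{-1}\bs b}/M'$. By \eqref{eq:design} and \eqref{eq:info},
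\begin{equation}
\label{eq:mse}
\E f_{\omega_1}^2\leq\frac{C\delta}{M'I(\gamma)},\qquad\E\|\bs f^\perp\|^2\leq\frac{\pl}{MI(\gamma)},\qquad\E\|\bs f\|^2\leq\frac\pl M.
\end{equation}

\emph{(d) Iteration.} As $j_*\leq\pl$, Markov's inequality lets us drop the expectations in the last two bounds of \eqref{eq:mse}. Including (b), this costs a probability $\eta/4$ over all steps. Write $\bs f=\bs f^\perp+\varsigma\bs e$, so that
\begin{equation*}
\tilde{\bs h}=(1+\varsigma)\bs h_0+\bs f^\perp+\varsigma(\bs e-\bs h_0).
\end{equation*}
The new pilot is unchanged by positive scaling of $\tilde{\bs h}$. Its error vanishes at $\bs h_0$ and is $\pl$-Lipschitz within distance $1/(2\Lambda)$ of $\bs h_0$. Since $\epsilon^2I(\gamma)\leq P\epsilon^2/\gamma\leq M^{-2/3}$, the new error is at most $\pl(\|\bs f^\perp\|+\epsilon\|\bs f\|)\leq\pl/\sqrt{MI(\gamma)}$. For $j<j_*$ we have $I(\gamma_j)\geq P/(2\gamma_j)$, so this is at most $\epsilon_{j+1}$ and the induction continues.

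In the last step, $M'\geq M/4$ and $I(\gamma)\geq P^2\ln(1+\frac12\min\{M^{1/8},\frac1{P\sigma}\})\geq cP^2\ell$. Since $||\tilde x_1|-a_1|\leq\|\bs f\|\leq a_1/2$, the final angle satisfies $a_1P|\hat\Delta_1-\Delta_1|\leq2|f_{\omega_1}|+2\epsilon\|\bs f\|$. The second term is at most $\pl M^{-1/3}/\sqrt{MI(\gamma)}$. By \eqref{eq:mse}, the first is at most $C\sqrt{\delta/(MI(\gamma))}$ with probability $1-\eta/4$.
\end{proof}

Thm.~\ref{thm:upper} now follows from the next proposition, which is proved in Appendix~\ref{app:info}.

\begin{Propn}
\label{prop:info}
Under \eqref{eq:ass}, for every $P\geq3$, $\bs\Delta$ is informative with probability at least $1-\eta/4$.
\end{Propn}

\section{Lower Bounds}
\label{sec:lower}

If $\sigma>0$, we assume here that $\nu$ has an absolutely continuous density whose logarithmic derivative ${\sf s}$ satisfies $\E(1+\nu^2){\sf s}(\nu)^2<\infty$. Gaussian noise and the bounded raised-cosine noise both qualify. In this section and in Appendix~\ref{app:hell}, constants may also depend on this expectation.

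\begin{Thm}
\label{thm:lower}
Assume \eqref{eq:ass} and \eqref{eq:M}. Let $\hat\Delta_k$ be any estimator, which may be told all the scene parameters except $\Delta_k$. In each case below, the stated bound holds with probability at least $1-\eta$.
\begin{itemize}
\item[(i)] In the model \eqref{eq:obs}, $|\hat\Delta_k-\Delta_k|\geq c\,\cl R_k$.
\item[(ii)] If $\sigma\geq1/P$, the same bound holds when the dither is revealed to the estimator, whether it is shared or drawn independently for each antenna.
\item[(iii)] If the dithers are independent across antennas and unknown, $|\hat\Delta_k-\Delta_k|\geq c\,\delta/(a_k\sqrt{MP^3})$.
\end{itemize}
\end{Thm}

The proof uses the following bounds for one real channel at one frequency (see Appendix~\ref{app:hell}).

\begin{Lem}
\label{lem:hell}
Let $\bs u,\bs u'\in[-\frac\delta4,\frac\delta4]^P$ with $\|\bs u-\bs u'\|_\infty\leq\epsilon$, and let $g_p=\min\{1,\min_{q\neq p}|u_q-u_p|\}$. In the three observation models of Thm.~\ref{thm:lower}, the squared Hellinger distance between the observations of $\bs u$ and $\bs u'$ is at most, respectively,
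\begin{equation*}
\frac{C\epsilon^2}\delta\sum_p\frac1{g_p+\sigma+\epsilon},\qquad\frac{CP\epsilon^2}{\delta(\sigma+\epsilon)},\qquad\frac{CP\epsilon^2}{\delta^2}.
\end{equation*}
\end{Lem}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Let $r$ be the claimed bound and $n=\lceil2/\eta\rceil$. For $0\leq j<n$, let $\Pb_j$ be the joint law of the scene and of data generated with $\Delta_k+2jr$ in place of $\Delta_k$. For small $c$, the events $E_j=\{|\hat\Delta_k-\Delta_k-2jr|<r\}$ are disjoint. Since $\Delta_k$ is uniform, $\Pb_j(E_j)=\Pb_0(E_0)$. Total variation is at most ${\sf H}$, so
\begin{equation*}
\ts\Pb_0(E_0)\leq1/n+\max_j{\sf H}(\Pb_0,\Pb_j).
\end{equation*}
These shifts move each $\Gamma_{mp}$ by at most $\epsilon=2na_kPr$. Moreover, ${\sf H}^2(\Pb_0,\Pb_j)$ is at most $2M$ times the expectation of the bound in Lemma~\ref{lem:hell}. This proves (iii) for small $c$.

For (i), \eqref{eq:neg} and \eqref{eq:rot} below give $\Pb(g_p\leq s)\leq C\min\{1,Ps\}$. Hence, for any $\gamma>0$,
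\begin{equation*}
\ts\E\sum_p(g_p+\gamma)^{-1}\leq CP\int_0^\infty\min\{1,Ps\}(s+\gamma)^{-2}ds=CI(\gamma).
\end{equation*}
For (ii), $P/\gamma\leq2I(\gamma)$ when $\gamma\geq1/P$. In both cases, ${\sf H}^2(\Pb_0,\Pb_j)\leq CM\epsilon^2I(\sigma+\epsilon)/\delta$. Now $\epsilon=c'\sqrt{\delta/(MP^2\ell)}$ with $c'=2nc\leq1$. As $\ell\leq M$, we have $1/(P\epsilon)\leq M/c'$, so $I(\sigma+\epsilon)\leq P^2\ell/c'$. Thus ${\sf H}^2\leq Cc'$, which is at most $\eta^2/4$ for small $c$.
\end{proof}

\myp{Why three antennas:} With unknown moduli, the logarithm in \eqref{eq:rate} is lost for the two antennas of \cite{FXVJ}. Let $\sigma=0$ and $\Delta_k\neq0$. Shift $\Delta_k$ by a small $s$ and adjust $x_k$ so that $x_k(1-e^{\im\Delta_k})$ stays fixed. The difference between the two antennas is unchanged, and so are the probabilities of the bit patterns $(+,-)$ and $(-,+)$. The other two patterns have probabilities at least $1/4$, which move by $O(s)$. Thus ${\sf H}^2=O(Ms^2)$, and shifts $s=o(M^{-1/2})$ cannot be detected.

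\section{Conclusion}

We have determined the angular accuracy of a 1-bit radar whose antennas share one unknown dither. A single noise source is better than $P$ independent ones, and for $\sigma\geq1/P$ it is as good as a known dither, up to a constant. The result concerns random scenes with on-grid ranges and no overwhelming target. We have not optimized the exponent $C_0$ or tested the decoder numerically. Single-target scenes and mismatched comparator offsets remain to be studied.

\appendix

\section{Proof of Prop.~\ref{prop:info}}
\label{app:info}

Under the rotation $\bs\psi\mapsto\bs\psi+\tau\bs1$, the values of any two antennas cross. We show that a typical crossing contributes a logarithm to $\cl F_\gamma$, and that the contributions of about $P^2$ crossings can be added. For a pair $p\neq q$, put
\begin{equation*}
D=U_p-U_q,\qquad H=Y_p-Y_q,\qquad S=\Im(H\bar D).
\end{equation*}
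The rotation multiplies $D$ and $H$ by $e^{\im\tau}$ and preserves $|D|$ and $S$. A small constant $\kappa=\kappa(\eta)$ will be chosen last. Constants that depend on it are written $C_\kappa,c_\kappa$.

\myp{1. Small-ball estimates:} We use the Bessel bound $|J_0(y)|\leq(1+cy^2)^{-1/4}$ and Esseen's inequality \cite{Esseen}, $\sup_s\Pb(|X-s|\leq r)\leq Cr\int_{|y|\leq1/r}|\E e^{\im yX}|dy$. For $\bs w\in\bb R^K$ they give
\begin{equation}
\label{eq:lin}
\ts\prod_k|J_0(w_ky)|\leq(1+c\|\bs w\|^2y^2)^{-1/4},\qquad\sup_s\Pb\big(|\sum_kw_k\cos\psi_k-s|\leq r\big)\leq C\sqrt{r/\|\bs w\|}.
\end{equation}
For uniform $(\bs\psi,\bs\Delta)$, the variables $U_p$ and $U_q$ are independent. By \eqref{eq:ass}, $\sum_{j<k}a_j^2a_k^2\geq\eta/2$. The planar characteristic function of $D$ is therefore $\prod_kJ_0(a_k|y|)^2\leq C(1+|y|)^{-2}$. Integrating it against a Gaussian gives $\Pb(|D|\leq r)\leq Cr^2\ln(2+1/r)$, whence
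\begin{equation}
\label{eq:neg}
\E_{\bs\psi,\bs\Delta}|D|^{-3/2}\leq C.
\end{equation}
Since $\Pb(|\cos\tau|\leq s)\leq s$, any rotation-invariant event $E$ satisfies
\begin{equation}
\label{eq:rot}
\Pb_{\bs\psi}\big(E,\ |u_p-u_q|\leq r\big)\leq r\,\E_{\bs\psi}\big[1_E/|D|\big].
\end{equation}

Next, every Hermitian form $R=\sum_{j,k}T_{jk}\zeta_j\bar\zeta_k$ in $\zeta_k=e^{\im\psi_k}$ satisfies
\begin{equation}
\label{eq:quad}
\Pb\big(|R|<\kappa\|R\|_{L^2}\big)\leq C\kappa^{1/16}.
\end{equation}
To prove this, let $\varrho^2={\rm Var}\,R=\sum_{j\neq k}|T_{jk}|^2$. If $\varrho^2\leq\kappa\|R\|_{L^2}^2$, Chebyshev's inequality suffices. Otherwise we decouple, as in \cite{Gotze}. A random partition shows that some block $\bs T'=\bs T_{\Omega,\Omega^c}$ has $\|\bs T'\|_F\geq\varrho/2$. Let $\bs y=\bs T'(\bar{\bs\zeta}-\bar{\bs\zeta}')_{\Omega^c}$, with $\bs\zeta'$ an independent copy of $\bs\zeta$. By Cauchy--Schwarz in $\bs\zeta_\Omega$ and \eqref{eq:lin},
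\begin{equation*}
\ts|\E e^{\im sR}|^2\leq\E\prod_{j\in\Omega}|J_0(2s|y_j|)|\leq C|s|^{-1/4}\,\E\|\bs y\|^{-1/4}.
\end{equation*}
With $\bs g$ a standard complex Gaussian vector,
\begin{equation*}
\E\|\bs y\|^{-1/4}=c\,\E|\Re\scp{\bs g}{\bs y}|^{-1/4}\leq C\,\E\|\bs T'^*\bs g\|^{-1/4}\leq C\varrho^{-1/4}.
\end{equation*}
The first inequality is \eqref{eq:lin}, given $\bs g$ and $\bs\zeta'$. The second is Jensen's inequality with weights proportional to the squared singular values of $\bs T'$. Esseen's inequality now gives $\Pb(|R|\leq r)\leq C(r/\varrho)^{1/8}$, and \eqref{eq:quad} follows.

\myp{2. The event on $\bs\Delta$:} For a lag $d=p-q\neq0$, let $b_k=4a_k^2\sin^2(d\Delta_k/2)$ and $b=\sum_kb_k\leq16$. Call $d$ \emph{regular} if
\begin{equation*}
|\sin(d\Delta_1/2)|\geq\kappa,\qquad\min_k|\sin(d\Delta_k/2)|\geq\kappa/K,\qquad\min_k|b-2b_k|\geq\kappa.
\end{equation*}
Each of the first two conditions fails with probability at most $\kappa$. For the third, let $s=\kappa^{1/4}$. Jensen's inequality gives $\E b^{-1/4}\leq C$, so $\Pb(b\leq s)\leq C\kappa^{1/16}$. If $b>s$ and $|b-2b_k|<\kappa$, then $a_k^2\geq s/16$, which holds for at most $64/s$ indices. For each of these, conditioning on the other angles gives $\Pb(|b-2b_k|<\kappa)\leq C\sqrt{\kappa/s}$. So a given lag is irregular with probability at most $C\kappa^{1/16}$.

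Let $\bar\E$ and $\bar\Pb$ average over uniform $\bs\psi$ and a uniform pair $p\neq q$. By \eqref{eq:neg} and Markov's inequality, for small $\kappa$ and with probability $1-\eta/4$ over $\bs\Delta$,
\begin{equation}
\label{eq:good}
\bar\E|D|^{-3/2}\leq C,\qquad\bar\Pb(p-q\text{ is irregular})\leq C\kappa^{1/16},\qquad\text{the lag $1$ is regular.}
\end{equation}
We fix such a $\bs\Delta$, and any $\bs h$ and $0<\gamma\leq\delta P$.

\myp{3. Most pairs are sensitive to $\bs h$:} Write $D=\sum_kc_k\zeta_k$, so that $|c_k|^2=b_k$. For a regular lag, $H=\sum_k(\lambda_k+\im y_k)c_k\zeta_k$, where
\begin{equation*}
\ts a_k\lambda_k=\alpha_k+\omega_k\frac d{2P}\cot\frac{d\Delta_k}2,\qquad a_ky_k=\beta_k+\omega_k\frac{p+q}{2P}.
\end{equation*}
By orthogonality, $\|S\|_{L^2}^2=\Psi+\frac14\sum_{j\neq k}b_jb_k(\lambda_j-\lambda_k)^2$, where
\begin{equation*}
\ts\Psi=(\sum_kb_ky_k)^2+\frac14\sum_{j\neq k}b_jb_k(y_j+y_k)^2=\frac32(\sum_kb_ky_k)^2+\frac12\sum_kb_k(b-2b_k)y_k^2.
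\end{equation*}
We claim that $\Psi\geq c_\kappa\sum_kb_ky_k^2$. This follows from the second expression if all $b-2b_k\geq\kappa$. Otherwise $2b_i-b\geq\kappa$ for some $i$. Put $r_j=y_i+y_j$. The first expression gives $(\sum_{j\neq i}b_jr_j)^2\leq b_i\sum_{j\neq i}b_jr_j^2\leq2\Psi$. Since $\sum_kb_ky_k=(2b_i-b)y_i+\sum_{j\neq i}b_jr_j$, we get $\kappa|y_i|\leq3\sqrt\Psi$. The claim follows from $b_i\geq\kappa$ and $\sum_kb_ky_k^2\leq2by_i^2+2\sum_{j\neq i}b_jr_j^2$.

Let $s_k$ be the root of $s\mapsto\beta_k+\omega_ks/(2P)$, chosen arbitrarily if $\omega_k=0$. If $|p+q-s_k|\geq\kappa P$, then $|a_ky_k|\geq c\kappa(|\beta_k|+|\omega_k|)$. The claim then gives
\begin{equation*}
\|S\|_{L^2}\geq c_\kappa|\sin(d\Delta_k/2)|\,(|\beta_k|+|\omega_k|).
\end{equation*}
For $k=1$, this is at least $c_\kappa|\omega_1|$. If instead $k$ maximizes $|\beta_k|+|\omega_k|$, it bounds all $|\beta_j|$ and $|\omega_j|$ by $C_\kappa K\|S\|_{L^2}$. We also have $|\lambda_j-\lambda_1|\leq C_\kappa\Lambda^2K^2\|S\|_{L^2}$ and $|\lambda_j-\alpha_j/a_j|\leq\Lambda K|\omega_j|/\kappa$. Therefore $\|\bs h^\perp\|\leq\|\bs h-\frac{\alpha_1}{a_1}\bs e\|\leq C_\kappa\Lambda^{C_1}\|S\|_{L^2}$, with $C_1$ absolute.

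In summary, let $\mu=\max\{|\omega_1|,\Lambda^{-C_1}\|\bs h^\perp\|\}$. By \eqref{eq:quad}, there are $s_0\in\bb R$ and $r_0=c_\kappa\mu$ such that
\begin{equation}
\label{eq:sens}
\Pb_{\bs\psi}(|S|<r_0)\leq C\kappa^{1/16}\quad\text{whenever $p-q$ is regular and }|p+q-s_0|\geq\kappa P.
\end{equation}

\myp{4. Most antennas are clear:} Let $L_0\geq1$. An antenna that is not $L_0$-clear is the center of a closed interval of some radius $r$ containing $n>L_0(1+Pr)$ of the values $u_q$. Cut this interval into at most $1+2Pr$ pieces of length at most $1/P$. By Cauchy--Schwarz, it contains at least $L_0n/2$ ordered pairs, diagonal included, at distance at most $1/P$. A minimal subcover of these intervals has overlap at most two. So the number of antennas that are not $L_0$-clear is at most $4/L_0$ times the total number of such pairs. By \eqref{eq:rot} and \eqref{eq:good}, its mean is at most $CP/L_0\leq P/16$ for a suitable $L_0=L_0(\eta)$.

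We set $\tau_0=102/(\kappa P)$ and $L=L_0(1+2\Lambda P\tau_0)\geq1/\kappa$. All values move at speed at most $\Lambda$ under rotation. Hence an $L_0$-clear antenna stays $L$-clear for $|\tau|\leq\tau_0$.

\myp{5. Adding the crossings:} Suppose that some pairs of $L$-clear antennas span disjoint closed intervals of values. Testing with vectors $\bs v$ that take opposite values on each pair gives
\begin{equation}
\label{eq:add}
\cl E_\gamma(\bs\psi;\bs A\bs h)\geq\sum_{\rm pairs}\frac{(\Re H)^2}{|\Re D|+2\gamma}.
\end{equation}
Let $0<|D|\leq16$ and let $\tau_*$ be a zero of $\Re(De^{\im\tau})$. As a function of $\tau-\tau_*$, the even part of $\Re(He^{\im\tau})$ is $\pm S|D|^{-1}\cos(\tau-\tau_*)$, while $|\Re(De^{\im\tau})|=|D||\sin(\tau-\tau_*)|$ is even. Therefore
\begin{equation}
\label{eq:cross}
\int_{|\tau-\tau_*|\leq1/P}\frac{(\Re (He^{\im\tau}))^2}{|\Re (De^{\im\tau})|+2\gamma}\,d\tau\geq cS^2\ln\Big(1+\frac1{P\gamma}\Big).
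\end{equation}
We deduce that $\cl F_\gamma(\bs h)\geq c_\kappa\mu^2I(\gamma)$, where we may assume $\mu>0$.

\emph{Case $P<1/\kappa$.} All antennas are $L$-clear. One of the pairs $(1,0)$ and $(2,1)$ satisfies the condition in \eqref{eq:sens}. As $\E_{\bs\psi}|D|^2\leq16$, it has $|S|\geq r_0$ and $|D|\leq16$ with probability at least $1/2$. Average \eqref{eq:add} for this pair over all rotations and apply \eqref{eq:cross}.

\emph{Case $P\geq1/\kappa$.} Call a pair \emph{bad} if $|S|<r_0$ or $|D|<\kappa$. By \eqref{eq:good} and \eqref{eq:sens}, $\bar\Pb({\rm bad})\leq C\kappa^{1/16}$. By \eqref{eq:rot} and H\"older's inequality, the mean number of bad pairs with $|u_p-u_q|\leq64/P$ is at most $CP\kappa^{1/48}$. We take $\kappa$ so small that this is at most $P/16$.

On average, at least $7P/8$ antennas are $L_0$-clear and have $|U_p|\leq8$. Split $[-8,8]$ into $\lceil P/4\rceil\leq P/2$ equal cells and match these antennas within each cell. This leaves at most one unmatched antenna per cell. After discarding the bad pairs, we have on average at least $3P/16-P/16=P/8$ disjoint pairs. Each has $|\Re D|\leq64/P$ and $\kappa\leq|D|\leq16$, so it crosses at some $|\tau_*|\leq\frac\pi2\cdot\frac{64}{\kappa P}\leq\tau_0-1/P$.

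For $|\tau|\leq\tau_0$, both values of a pair stay within $64/P+8\tau_0$ of the initial value of its first antenna. Greedily select pairs whose first antennas have initial values more than twice this distance apart. By clearness, each selection excludes at most $C_\kappa$ pairs, so on average $c_\kappa P$ pairs are selected. These satisfy the hypothesis of \eqref{eq:add} for all $|\tau|\leq\tau_0$. By rotation invariance and \eqref{eq:cross},
\begin{equation*}
\cl F_\gamma(\bs h)=\E_{\bs\psi}\frac1{2\tau_0}\int_{-\tau_0}^{\tau_0}\cl E_\gamma\big(\bs\psi+\tau\bs1;\bs A(\bs\psi+\tau\bs1)\bs h\big)d\tau\geq\frac{c_\kappa P}{\tau_0}\,r_0^2\ln\Big(1+\frac1{P\gamma}\Big)\geq c_\kappa\mu^2I(\gamma).
\end{equation*}

\myp{6. The scale direction:} Let $\cl C$ be the set of $L$-clear antennas. Define the seminorm $\cl N$ by $\cl N(\bs h)^2=\bar\E[1_{p,q\in\cl C}(\Re H)^2]$, so that $\cl N(\bs h)\leq\pl\|\bs h\|$. Since $V_{\bs u}(\bs v)+\gamma\|\bs v\|^2\leq2\delta P\|\bs v\|^2$, we have
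\begin{equation*}
\ts\cl E_\gamma(\bs\psi;\bs y)\geq\frac1{4\delta P^2}\sum_{p,q\in\cl C}(y_p-y_q)^2,
\end{equation*}
and hence $\cl F_\gamma\geq\cl N^2/(6\delta)$. Moreover, $\bar\Pb(p,q\in\cl C)\geq7/8$ and $\bar\Pb(|\Re D|\leq r)\leq Cr$, so $\cl N(\bs e)\geq c$. For $\bs h=\bs h^\perp+\varsigma\bs e$, we thus have $|\varsigma|\leq C(\cl N(\bs h)+\cl N(\bs h^\perp))$. As $I(\gamma)\geq1/(2\delta)$, part 5 gives $\|\bs h^\perp\|^2\leq\pl\,\cl F_\gamma(\bs h)$, and so $\|\bs h\|^2\leq\pl\,\cl F_\gamma(\bs h)$. Together with part 5, this is \eqref{eq:info}.\qed

\section{Proof of Lemma~\ref{lem:hell}}
\label{app:hell}

Let $\cl L(y)$ be the law of $\cl Q(y+\sigma\nu)$, and let $|y|_\delta$ be the distance from $y$ to $\delta\bb Z$. We first show that
\begin{equation}
\label{eq:one}
{\sf H}^2(\cl L(y),\cl L(y'))\leq C\epsilon^2/(\sigma+\epsilon+|y|_\delta)^2\qquad\text{if }|y-y'|\leq2\epsilon.
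\end{equation}
This is immediate if $\sigma=0$ or $\sigma+|y|_\delta\leq4\epsilon$. Otherwise, consider the Fisher information of $\cl L(y)$. It equals $\sigma^{-2}\sum_E(\E\,{\sf s}1_E)^2/\Pb(E)\leq C/\sigma^2$, where $E$ runs over the possible outputs. If $|y|_\delta\geq2\sigma$, the output $\cl Q(y)$ has probability at least $3/4$. Using $\E\,{\sf s}=0$ for its term and Cauchy--Schwarz, the information is then at most $2\sigma^{-2}\E[{\sf s}^21_{\sigma|\nu|\geq|y|_\delta}]\leq C/|y|_\delta^2$. So it is always at most $C/(\sigma+|y|_\delta)^2$. Integrating its square root from $y$ to $y'$ gives \eqref{eq:one}.

\myp{Revealed dither:} Average \eqref{eq:one} over one period in $y$ and sum over the antennas.

\myp{Shared unknown dither:} We absorb most of the perturbation in a change of the threshold $s=-\xi$. Call $p$ \emph{isolated} if $g_p\geq16(\sigma+\epsilon)$. Around each isolated $p$, let $\chi(s)$ equal $u_p'-u_p$ for $|s-u_p|\leq g_p/4$ and return linearly to zero at $|s-u_p|=g_p/2$. Let $\chi=0$ elsewhere. These neighborhoods have disjoint interiors and $|\chi'|\leq1/4$, so $s\mapsto s+\chi(s)$ is an increasing bijection of $[-\frac\delta2,\frac\delta2]$.

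Under $\bs u'$, represent the uniform threshold as $s+\chi(s)$, where $s$ has density $(1+\chi')/\delta$. Revealing $s$ in both models can only increase the distance, so
\begin{equation*}
{\sf H}^2\leq\frac1\delta\int\chi'^2\,ds+\frac2\delta\sum_p\int_{-\delta/2}^{\delta/2}{\sf H}^2\big(\cl L(u_p-s),\cl L(u_p'-s-\chi(s))\big)\,ds.
\end{equation*}
Each isolated $p$ contributes at most $8\epsilon^2/(\delta g_p)$ to the first term. Its integrand in the second term vanishes for $|s-u_p|\leq g_p/4$. Elsewhere $|s-u_p|_\delta\geq g_p/4$, so by \eqref{eq:one} it contributes at most $C\epsilon^2/(\delta g_p)$. Any other $p$ contributes at most $C\epsilon^2/(\delta(\sigma+\epsilon))$. This gives the first bound of the lemma.

\myp{Independent unknown dithers:} It suffices to show that $\cl Q(y+\xi+\sigma\nu)$ has Fisher information at most $C/\delta^2$ for $|y|\leq\delta/4$. If $\sigma\geq\delta/16$, use the bound $C/\sigma^2$. Otherwise, the outputs $\pm\delta/2$ have probabilities at least $3/32$, and these probabilities are $1/\delta$-Lipschitz in $y$. The other outputs require $\sigma|\nu|\geq\delta/4$. They are absent if $\sigma=0$, and otherwise contribute at most $\sigma^{-2}\E[{\sf s}^21_{\sigma|\nu|\geq\delta/4}]\leq C/\delta^2$.\qed

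\end{document}
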